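\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Intermittent Status Updating with an Unknown Sensing Time Distribution: The Limiting Minimax Ratio for Average Peak Age Is $(1+\sqrt2)/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a batteryless node that spends each energy recharge either on sensing a new update or on transmitting the stored one. Ozel showed that a threshold on the packet's age minimizes the average peak age of information (AoI) when the statistics are known. We determine how closely this optimum can be approached when the i.i.d.\ sensing times have an unknown distribution, with no known bound on their support or moments. For the expected average peak AoI over $K$ deliveries, the best worst-case ratio is $(1+\sqrt2)/2+\Theta(1/K)$. It is achieved by a rule that only compares ages and transmits the youngest $82.8\%$ of the packets. No finite amount of training data brings the ratio below $(1+\sqrt2)/2\approx1.207$. For each limiting worst-case ratio $r$ between this constant and $2$, we then give one policy whose long-run performance is the best possible under every distribution. Its largest long-run ratio is exactly $(\sqrt{2r}-\sqrt{r-1})^2$. Any policy that always learns the optimum has a limiting worst-case ratio of at least $2$, which never discarding already guarantees. Finally, for time-invariant rules that remember the previous $n$ ages, the best long-run ratio is $2$ for $n\le1$, is $3/2$ for $n=2$, and is $(1+\sqrt2)/2+e^{-\Theta(n)}$ as $n$ grows.
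\end{abstract}

\section{Introduction}

This paper asks how much of the benefit of packet discarding in \textit{intermittent status updating} is available to a node that does not know its own statistics. In the model introduced by Ozel \cite{ozel}, one recharge pays for one non-preemptive operation. A sensed packet therefore waits through a power outage, after which the node either transmits it or senses again. It is shown in \cite{ozel} that the average peak age of information (AoI) is minimized by transmitting the packets that are younger than a threshold $W$. The examples there show that the gain grows as long sensing times become rarer and longer. This is also the regime in which $W$ is hard to calibrate, because it depends on a mean that is dominated by rare events.

AoI and peak AoI are standard measures of freshness \cite{kaul,costa}, and the model of \cite{ozel} has been extended to retransmissions in \cite{rafiee}, again with known statistics. Unknown statistics have been considered in other status updating models \cite{tang,inoue}. In particular, \cite{tang} learns the optimal waiting policy of \cite{sun} with an average AoI gap of order $(\ln K)/K$ when delays are bounded. Closest to our accept-or-discard decision is the time allocation problem of \cite{boursier}, where an empirical threshold has vanishing average regret for bounded task durations. In another line of research, $W$ is a reservation value in the sense of Weitzman \cite{weitzman}. Such values are learned in \cite{gatmiry} for bounded rewards and known search costs. Worst-case ratios over unknown distributions are studied for discounted search in \cite{schlag}, where two-valued distributions are extremal, and for prophet inequalities in \cite{correa}. What distinguishes the model of \cite{ozel} is that the time spent obtaining a packet is also its age. The search cost and the quality of the packet are the same random variable, and neither is known.

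We take the threshold rule of \cite{ozel}, tuned to the true distribution, as the benchmark. Never discarding is within a factor $2$ of it, and we know of no better distribution-free guarantee in the literature. Let
\begin{align*}
p^*=2\sqrt2-2\approx0.828,\qquad \rho^*=\frac1{p^*}=\frac{1+\sqrt2}{2}\approx1.207 .
\end{align*}
Theorem \ref{thm1} lowers the factor $2$ to $\rho^*+O(1/K)$ for the expected average over $K$ deliveries, and proves a matching lower bound for all causal policies. Theorem \ref{thm2} finds, for every distribution, the best long-run performance that is compatible with a given worst-case ratio. This is a consistency--robustness tradeoff in the spirit of \cite{lykouris}. Theorem \ref{thm3} shows that the same constant governs almost sure long-run averages when the node has a finite memory. All results concern peak AoI, and all worst cases range over sensing time distributions with no known bound on support or moments.

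We borrow two ideas. Our rules use randomized sequential ranks, which are known to be independent and uniform \cite{renyi,vovk}. Our lower bounds hide a rare large value from the observer, as in \cite{bahadur} and \cite{schlag}.

\section{System Model}
\label{sec:model}

We use the model of \cite{ozel}, but we index all packets $k=1,2,\dots$, including the discarded ones. Sensing packet $k$ takes time $C_k$ and is followed by an outage $I_k$, which is exponential with rate $\lambda$. At the next recharge the packet has age $A_k=C_k+I_k$, and the node transmits it ($D_k=1$) or discards it and senses again ($D_k=0$). The $i$th transmission takes time $T_i$. The $i$th delivery cycle begins with a further outage $I_i'$, also exponential with rate $\lambda$. These four sequences are i.i.d.\ and mutually independent.

The sensing times have distribution $\mu$, which may be any distribution on $[0,\infty)$ with a finite second moment. As in \cite{ozel}, point masses are allowed. We write $A$ for a generic age, $F$ for its distribution function and $a=\E[A]>0$. The outage makes $F$ continuous, so ages are almost surely distinct.

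A \textbf{policy} chooses $D_k$ from the durations observed so far and from independent randomization. It is not told $\mu$. It may be given $m$ free training samples from $\mu$, and $m=0$ unless stated otherwise. We fix an arbitrary $\lambda$ and an arbitrary distribution of $T$ with finite mean. Our lower bounds allow the policy to know both, while the policies that we construct use neither.

Let $N_i$ be the index of the $i$th transmitted packet, with $N_0=0$. The inter-departure time and the system time are
\begin{align*}
Y_i=I_i'+\sum_{k=N_{i-1}+1}^{N_i}A_k+T_i,\qquad S_i=A_{N_i}+T_i .
\end{align*}
With $S_0=0$, the $i$th peak of the AoI is $S_{i-1}+Y_i$. Hence $\sum_{i\le K}(Y_i+S_i)$ is the sum of the first $K$ peaks and the age left after the last delivery. The event $\{N_K\ge k\}$ is independent of $A_k$, so Wald's identity applies to sums up to $N_K$. With $b=1/\lambda+2\E[T]$, our criterion is
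\begin{align}\label{PK}
P_K=\frac1K\,\E\sum_{i=1}^K(Y_i+S_i)=b+\frac{a\,\E[N_K]}{K}+\frac1K\,\E\sum_{k=1}^{N_K}D_kA_k .
\end{align}
It is finite exactly when $\E[N_K]$ is finite. For the renewal policies of \cite{ozel}, which forget the past at each delivery, $P_K$ equals the average peak AoI $\E[Y]+\E[S]$ for every $K$.

We next recall the benchmark, in a form that also yields lower bounds. As in \cite{ozel}, define
\begin{align*}
g(x)=\E[(x-A)^+]-a,\qquad J(x)=\frac{a+\E[A;A<x]}{F(x)} .
\end{align*}
A fixed threshold $x$ gives $P_K=b+J(x)$. The function $g$ is nondecreasing and has a unique zero $W$, which satisfies
\begin{align}\label{Weq}
F(W)\,W=a+\E[A;A<W].
\end{align}
Thus $J(W)=W\ge a$. Put $\ell_k(x)=(x-A_k)^+-D_k(x-A_k)$. This equals $|x-A_k|$ if $D_k\neq\one\{A_k<x\}$, and is zero otherwise. Summing $(1+D_k)A_k=D_kx+A_k-(x-A_k)^++\ell_k(x)$ over $k\le N_K$ gives, whenever $\E[N_K]<\infty$,
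\begin{align}\label{master}
P_K=b+x-g(x)\frac{\E[N_K]}{K}+\frac1K\,\E\sum_{k=1}^{N_K}\ell_k(x)\qquad\text{for every }x\ge0 .
\end{align}
Taking $x=W$ recovers Theorem 1 and Remark 1 of \cite{ozel}: when $\mu$ is known, the minimum of $P_K$ is $P^*=b+W$, and the threshold $W$ attains it. We measure a policy $\pi$ by
\begin{align*}
R_K(\pi)=\sup_\mu\frac{P_K(\pi,\mu)}{P^*(\mu)} .
\end{align*}
Never discarding gives $P_K=b+2a\le2P^*$.

Our hard instances are mixtures $\mu'=u\mu+(1-u)\delta_L$, where $0<u<1$ and $\delta_L$ is a point mass at $L$. Let primes denote quantities under $\mu'$. Then $a'=\E'[(W'-A)^+]\ge u(W'-a)$, so $W'\le a'/u+a$. For fixed $\mu$ and $u$, it follows that
\begin{align}\label{mix}
P^*(\mu')\le\frac{1-u}{u}L+O(1)\qquad\text{as }L\to\infty .
\end{align}

\section{Worst-Case Average Peak AoI Minimization}
\label{sec:minimax}

In this section, we minimize $R_K$ over all policies. Let $Z_k\in\{1,\dots,k\}$ be the rank of $A_k$ among $A_1,\dots,A_k$, with rank $1$ for the youngest. Let $V_k$ be independent and uniform on $(0,1)$, and set $\xi_k=(Z_k-V_k)/k$. The \textbf{rank rule with parameter $p$} transmits packet $k$ if and only if $\xi_k\le p$. To analyze it, we define
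\begin{align}\label{gamma}
H_k(u)=\E\big[(p-B/k)^+\big],\quad B\sim\mathrm{Bin}(k,u),\qquad
\gamma_k(p)=\sup_{0<u<1}u\Big(1+\frac{H_k(u)}{1-u}\Big).
\end{align}
The quantity $\gamma_k(p)$ is nondecreasing in $p$, and letting $u\to1$ shows that $\gamma_k(p)\ge1$. With $h(u)=(1-u)^2/u$, we have
\begin{align}\label{excess}
u\Big(1+\frac{H_k(u)}{1-u}\Big)=1+\frac{u}{1-u}\big(H_k(u)-h(u)\big).
\end{align}

\begin{Lemma}\label{lem1}
For every $\mu$, $k\ge1$ and $p\in(0,1]$, we have $a+\E[A_k;\xi_k\le p]\le\gamma_k(p)\,W$. Moreover, $\gamma_k(p^*)\le1+9e^{-k/200}$.
\end{Lemma}
\begin{Proof}
Let $q=F(W)$. Writing the expectations in (\ref{Weq}) as tail integrals,
\begin{align}\label{layer}
W=\int_0^\infty\frac{1-F(t)+(q-F(t))^+}{q}\,dt\ \ge\ \int_0^\infty\frac{1-F(t)}{\max\{F(t),1/2\}}\,dt .
\end{align}
To check the inequality, put $u=F(t)$. If $q\le u$, the first integrand is at least $(1-u)/u$. If $q>u$, it equals $1+(1-2u)/q$. This is at least $(1-u)/u$ when $u\ge1/2$, and at least $2(1-u)$ when $u<1/2$.

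Now let $B$ count the indices $j\le k$ with $A_j\le t$, so that $B\sim\mathrm{Bin}(k,u)$. By exchangeability, $\xi_k$ is uniform and independent of $B$. Also, $A_k>t$ exactly when $Z_k>B$, that is, when $\xi_k>B/k$. Hence $\Pr(A_k>t,\ \xi_k\le p)=H_k(u)$, and
\begin{align*}
a+\E[A_k;\xi_k\le p]=\int_0^\infty\big(1-F(t)+H_k(F(t))\big)\,dt .
\end{align*}
This integrand is at most $2(1-u)$, and for $u>1/2$ it is at most $\gamma_k(p)(1-u)/u$. Comparison with (\ref{layer}) proves the first claim.

For the second claim, take $p=p^*$ and $\epsilon_k=e^{-k/200}$. By Hoeffding's inequality \cite{hoeffding}, each of $\Pr(B/k-u\ge t)$ and $\Pr(B/k-u\le-t)$ is at most $e^{-2kt^2}$ for $t>0$. Both $0.75$ and $0.88$ are more than $0.05$ away from $p^*$. Therefore
\begin{align*}
H_k(u)=p^*-u+\E[(B/k-p^*)^+]\le p^*-u+\epsilon_k\quad(u\le0.75),\qquad H_k(0.88)\le\epsilon_k .
\end{align*}
The function $H_k$ is convex, being the Bernstein polynomial of a convex function, and $H_k(1)=0$. We treat three ranges of $u$.
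\begin{itemize}
\item For $u\le0.75$, we have $H_k\le h+\epsilon_k$, because $h(u)-(p^*-u)=1/u+2u-2\sqrt2\ge0$.
\item For $0.75\le u\le0.88$, convexity gives $H_k(u)\le0.61(0.88-u)+\epsilon_k$, since this holds at both endpoints. Again $H_k\le h+\epsilon_k$, because $h(u)-0.61(0.88-u)=1/u+1.61u-2.5368\ge2\sqrt{1.61}-2.5368>0$.
\item For $u\ge0.88$, convexity gives $H_k(u)/(1-u)\le H_k(0.88)/0.12\le9\epsilon_k$.
\end{itemize}
In the first two ranges we use (\ref{excess}) and $u/(1-u)\le9$. In the third we use (\ref{gamma}) directly.
\end{Proof}

In particular, $\kappa=\sum_{k\ge1}(\gamma_k(p^*)-1)$ is a finite absolute constant. We have not optimized the numbers $9$ and $200$.

The next lemma says that a good worst-case ratio limits discarding under \emph{every} distribution. When $m=0$, let $\theta(s)$ be the probability that the policy transmits the first packet if $C_1=s$, and let $\theta=\limsup_{s\to\infty}\theta(s)$. Neither depends on $\mu$. When $m>0$, set $\theta=0$.

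\begin{Lemma}\label{lem2}
For every policy and all $m$, $K$ and $\mu$, we have $\E_\mu[N_K]+\theta\le K R_K$.
\end{Lemma}
\begin{Proof}
Let $\mu'=(1-\varepsilon)\mu+\varepsilon\delta_L$. The event $\{N_K\ge k\}$ depends on at most $m+k-1$ sensing times. With probability $(1-\varepsilon)^{m+k-1}$, all of them are drawn from the component $\mu$. Thus
\begin{align*}
\E_{\mu'}[N_K]\ge M_\varepsilon\triangleq\sum_{k\ge1}(1-\varepsilon)^{m+k-1}\,{\Pr}_\mu(N_K\ge k).
\end{align*}
We have $a'\ge\varepsilon L$, and for $m=0$ also $\E_{\mu'}[D_1A_1]\ge\varepsilon L\,\theta(L)$. Let $L\to\infty$, along a sequence with $\theta(L)\to\theta$ if $m=0$. Then (\ref{PK}) gives $KP_K\ge\varepsilon L(M_\varepsilon+\theta-o(1))$ under $\mu'$, while (\ref{mix}) gives $P^*(\mu')\le\varepsilon L/(1-\varepsilon)+O(1)$. Hence $KR_K\ge(1-\varepsilon)(M_\varepsilon+\theta)$. As $\varepsilon\to0$, monotone convergence gives $M_\varepsilon\to\E_\mu[N_K]$.
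\end{Proof}

The node thus faces two opposing risks. If it discards often, each delivery is exposed to more sensing operations, any of which may be extremely long. If it discards rarely, it must send stale packets when these are common. Our main result locates the balance.

\begin{Theorem}\label{thm1}
For every $K\ge1$, without training samples,
\begin{align*}
\frac{1+\sqrt2}{2}+\frac1{2K}\ \le\ \inf_\pi R_K(\pi)\ \le\ \frac{1+\sqrt2}{2}+\frac{\kappa}{K}.
\end{align*}
The rank rule with parameter $p^*$ satisfies the upper bound for all $K$ simultaneously. With any finite number of training samples, every policy still has $R_K\ge(1+\sqrt2)/2$ for every $K$.
\end{Theorem}
\begin{Proof}
Consider the rank rule with any $p\in(0,p^*]$. The vector $(\xi_1,\dots,\xi_{k-1})$ is a function of the relative order of $A_1,\dots,A_{k-1}$ and of $V_1,\dots,V_{k-1}$. The pair $(A_k,\xi_k)$ is a function of the sorted values of $A_1,\dots,A_{k-1}$ and of $A_k$ and $V_k$. The relative order of an i.i.d.\ sample without ties is independent of its sorted values, so the vector and the pair are independent. It follows that the $D_k$ are i.i.d.\ Bernoulli$(p)$, that $\E[N_K]=K/p$, and that $\{N_K\ge k\}$ is independent of $D_kA_k$. By (\ref{PK}) and Lemma \ref{lem1},
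\begin{align}\label{rankub}
P_K-b=\frac1K\sum_{k\ge1}\Pr(N_K\ge k)\big(a+\E[D_kA_k]\big)\le\frac WK\big(\E[N_K]+\kappa\big)=W\Big(\frac1p+\frac\kappa K\Big).
\end{align}
Since $b\ge0$, we get $R_K\le1/p+\kappa/K$. Taking $p=p^*$ proves the upper bound.

For the lower bounds, take any policy with $R_K<\infty$. Let $\mu=u\delta_s+(1-u)\delta_L$ with $1/2\le u<1$ and $0\le s<L$. Then $g(L)\le uL-(1-u)L$. Using (\ref{master}) with $x=L$ and Lemma \ref{lem2},
\begin{align}\label{twopoint}
P_K\ge L\Big[1-(2u-1)\Big(R_K-\frac\theta K\Big)\Big]+\frac{\E[\ell_1(L)]}{K}.
\end{align}
On the other hand, (\ref{mix}) gives $P_K\le R_K\big(L(1-u)/u+O(1)\big)$. Choose $u=1/\sqrt2$, for which $2u-1=(1-u)/u=\sqrt2-1$. Dropping the nonnegative terms in $\theta$ and $\ell_1$ and letting $L\to\infty$, we get $2(\sqrt2-1)R_K\ge1$. This is $R_K\ge\rho^*$, and it holds for every $m$.

For $m=0$ we keep both terms. Since $\ell_1(L)\ge(1-D_1)(L-A_1)\one\{C_1=s\}$, we have $\E[\ell_1(L)]\ge u(1-\theta(s))L-s-1/\lambda$. Let $L\to\infty$, and then let $s\to\infty$ with $\theta(s)\to\theta$. As $u\ge\sqrt2-1$, we obtain
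\begin{align*}
2(\sqrt2-1)R_K\ge1+\frac{(\sqrt2-1)\theta+u(1-\theta)}{K}\ge1+\frac{\sqrt2-1}{K},
\end{align*}
which is the stated bound.
\end{Proof}

\begin{remark}
With known statistics, memory across deliveries is useless \cite[Remark 1]{ozel}. Here it is necessary. Apply Lemma \ref{lem2} with $m=0$, $K=1$ and $\mu=\delta_s$. Since $\E[N_1]\ge2-\theta(s)$, we get $R_1\ge2-\theta(s)+\theta$, and letting $s\to\infty$ gives $R_1\ge2$. A renewal policy has $P_K=P_1$, so without training it cannot improve on never discarding in the worst case. If a renewal policy is first fitted to $m$ samples, then $P_1$ is its expected long-run average peak AoI. By Theorem \ref{thm1}, its worst-case ratio is at least $\rho^*$ however large $m$ is.
\end{remark}

\section{Stopping Rules for Improved Long-Run Performance}
\label{sec:frontier}

In this section, we ask how much a policy can learn about the true distribution while it keeps a worst-case guarantee.

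\subsection{Discussion}

The hard distributions in Theorem \ref{thm1} take at most three values, but they depend on $K$. The theorem therefore does not rule out $P_K\to P^*$ for each fixed $\mu$. We call a policy \emph{consistent} if it has this property, and \emph{$r$-robust} if $\limsup_K R_K\le r$. By Theorem \ref{thm1}, $r$-robust policies exist if and only if $r\ge\rho^*$. Lemma \ref{lem2} says that such a policy must transmit at least a fraction $p=1/r$ of its packets in the long run. This suggests raising the threshold of \cite{ozel} to
\begin{align*}
x_r=\max\{W,\ F^{-1}(1/r)\},\qquad F^{-1}(p)=\inf\{x:F(x)\ge p\}.
\end{align*}

\subsection{Proposed Stopping Rule}

We combine the rank rule with a lower confidence bound on $W$. Note that $W$ solves $\int_0^wF(t)\,dt=\int_0^\infty(1-F(t))\,dt$. Let $\hat F_k$ be the empirical distribution function of $A_1,\dots,A_k$. For $k\ge2$, put
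\begin{align*}
\eta_k=\sqrt{\frac{\ln k}{k-1}},\qquad \tilde F_k=\min\{1,\hat F_{k-1}+\eta_k\}.
\end{align*}
Let $\hat W_k$ be the unique solution of $\int_0^w\tilde F_k(t)\,dt=\int_0^\infty(1-\tilde F_k(t))\,dt$, and let $\hat W_1=0$. The \textbf{rank-or-threshold rule} transmits packet $k$ if and only if $\xi_k\le1/r$ or $A_k<\hat W_k$.

\begin{Theorem}\label{thm2}
Let $\rho^*\le r\le2$.
\begin{itemize}
\item[(a)] Every $r$-robust policy has $\liminf_KP_K\ge b+J(x_r)$ for every $\mu$.
\item[(b)] The rank-or-threshold rule has $R_K\le r+(\kappa+2)/K$ for all $K$, and $\lim_KP_K=b+J(x_r)$ for every $\mu$.
\item[(c)] The largest long-run ratio of this rule is
\begin{align*}
\sup_\mu\frac{b+J(x_r)}{P^*}=\phi(r)\triangleq\big(\sqrt{2r}-\sqrt{r-1}\big)^2 .
\end{align*}
\end{itemize}
Moreover, every consistent policy has $\liminf_KR_K\ge2$, and the rule with $r=2$ is consistent.
\end{Theorem}
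\begin{Proof}
Write $p=1/r\in[1/2,p^*]$ and $x=x_r$.

(a) Since $g(x)\ge0$, (\ref{master}) and Lemma \ref{lem2} give $\liminf_KP_K\ge b+x-rg(x)$. If $x=W$, this is $b+W=b+J(x)$. Otherwise $F(x)=p$, so $g(x)=px-\E[A;A<x]-a$, and again $x-rg(x)=J(x)$.

(b) The Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{massart} states that $\Pr(\sup|\hat F_n-F|>\eta)\le2e^{-2n\eta^2}$. Hence, except with probability $2/k^2$,
\begin{align}\label{band}
F\le\tilde F_k\le F+2\eta_k .
\end{align}
On this event $\int_0^W\tilde F_k\ge a\ge\int_0^\infty(1-\tilde F_k)$, so $\hat W_k\le W$.

Run the rank rule with parameter $p$ on the same sequence $(A_k,V_k)$, and mark its quantities with a superscript $\mathrm{rk}$. Our rule transmits every packet that the rank rule transmits, so $N_K\le N_K^{\rm rk}$. An additional transmission can increase $\ell_k(W)$ only if $W<A_k<\hat W_k$. Thus $\ell_k(W)\le\ell_k^{\rm rk}(W)+A_k\one\{\hat W_k>W\}$. Since $A_k$ is independent of $\hat W_k$, applying (\ref{master}) at $W$ to both rules gives
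\begin{align*}
P_K\le P_K^{\rm rk}+\frac aK\sum_{k\ge2}\frac2{k^2}\le P_K^{\rm rk}+\frac{2W}K .
\end{align*}
With (\ref{rankub}), this proves the bound on $R_K$.

Now fix $\mu$. By the Borel--Cantelli lemma, (\ref{band}) almost surely holds for all large $k$. Dominated convergence then gives $\int_0^\infty(1-\tilde F_k)\to a$, while $\int_0^w\tilde F_k\to\int_0^wF<a$ for each $w<W$. Therefore $\hat W_k\to W$ almost surely. Also, $|\xi_k-F(A_k)|\le\sup|\hat F_k-F|+1/k\to0$. Put $D_k^\circ=\one\{A_k<x\}$. Neither $A_k$ nor $F(A_k)$ has point masses, so $\Pr(D_k\ne D_k^\circ)\to0$. The $A_k$ are identically distributed and integrable, so $\beta_k\triangleq\E[(1+A_k)|D_k-D_k^\circ|]\to0$.

The negative binomial variable $N_K^{\rm rk}$ has mean and variance at most $2K$. Hence $\E[(N_K-3K)^+]\le\sqrt{2K}$, and
\begin{align*}
\E\sum_{k=1}^{N_K}(1+A_k)|D_k-D_k^\circ|\le\sum_{k=1}^{3K}\beta_k+(1+a)\sqrt{2K}=o(K).
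\end{align*}
We may therefore replace $D_k$ by $D_k^\circ$ in $K=\sum_{k\le N_K}D_k$ and in (\ref{PK}). By Wald's identity,
\begin{align*}
K=F(x)\,\E[N_K]+o(K),\qquad K(P_K-b)=\big(a+\E[A;A<x]\big)\E[N_K]+o(K).
\end{align*}
It follows that $P_K\to b+J(x)$.

(c) The Cauchy--Schwarz inequality gives $1+\sqrt{r-1}\le\sqrt{2r}$, so $\phi(r)\ge1$. For the upper bound it thus suffices to show that $J(x)\le\phi(r)W$ when $x>W$. In that case $F(x)=p>q\triangleq F(W)$. The mean of $A$ given $W\le A<x$ is at most its mean given $A\ge W$, which is at most $a/(1-q)$. Also, $a\le qW$ by (\ref{Weq}). With $d=1-p$,
\begin{align*}
pJ(x)&=qW+\E[A;W\le A<x]\le qW\Big(1+\frac{p-q}{1-q}\Big)\\
&=W\Big(2+d-2(1-q)-\frac d{1-q}\Big)\le W(\sqrt2-\sqrt d)^2=p\,\phi(r)W .
\end{align*}
For the lower bound, take $\mu=u\delta_0+(1-u)\delta_L$ with $u=1-\sqrt{d/2}\ge1/2$. By (\ref{twopoint}) and part (b), $b+J(x)\ge L[1-(2u-1)r]$. Using (\ref{mix}) and letting $L\to\infty$, the supremum is at least
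\begin{align*}
\frac u{1-u}\big[1-(2u-1)r\big]=r\Big(2+d-2(1-u)-\frac d{1-u}\Big)=\phi(r).
\end{align*}

Since $\phi(2)=1$, the rule with $r=2$ is consistent. Finally, take any consistent policy and $\mu=u\delta_0+(1-u)\delta_L$ with $1/2<u<1$. By (\ref{twopoint}), $\liminf_KR_K\ge(1-P^*/L)/(2u-1)$. Letting $L\to\infty$ and using (\ref{mix}) gives $\liminf_KR_K\ge1/u$. Now let $u\downarrow1/2$.
\end{Proof}

\subsection{Numerical Results}

The tradeoff in Theorem \ref{thm2}(c) takes the following values.
\begin{center}
\begin{tabular}{l|ccccc}
limiting worst-case ratio $r$ & $1.207$ & $5/4$ & $4/3$ & $3/2$ & $2$\\ \hline
largest long-run ratio $\phi(r)$ & $1.207$ & $1.169$ & $1.114$ & $1.051$ & $1$
\end{tabular}
\end{center}
For a given distribution, the loss can be much smaller. Take the binary example of \cite{ozel}, where $C$ is $1$ with probability $0.8$ and $40$ otherwise, with $\lambda=10$ and $\E[T]=1$. Then $P^*\approx14.325$, and never discarding gives $19.9$. With $r=\rho^*$, the rank-or-threshold rule converges to $b+J(x_r)\approx15.28$. With $r=5/4$, its limit agrees with $P^*$ to the digits shown.

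\section{Stopping Rules with Finite Memory}
\label{sec:window}

The rules above store all past ages. In addition, the lower bounds above concern an expectation, in which the decisive long sensing time is unlikely to occur within the horizon. We now consider a setting with neither feature.

A \textbf{window-$n$ rule} transmits packet $k>n$ with probability $\psi(A_{k-n},\dots,A_k)$, using fresh randomness, where $\psi$ is a fixed measurable function. It may use the values of the ages as well as their order. The sequence $(A_k,D_k)_{k>n}$ is stationary and $n$-dependent. By the strong law of large numbers, the empirical mean of the peaks converges almost surely to
\begin{align}\label{Pinf}
P_\infty=b+\frac{a+\E[DA]}{\E[D]},
\end{align}
where $(A,D)$ is a generic pair and $P_\infty=\infty$ if $\E[D]=0$. Let $\rho_n=\inf_\psi\sup_\mu P_\infty/P^*$.

\begin{Theorem}\label{thm3}
We have $\rho_0=\rho_1=2$ and $\rho_2=3/2$. The last value is attained by discarding a packet if and only if it is older than both of its two predecessors were at their decision times. For all $n\ge2$,
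\begin{align*}
\max\Big\{1+\frac1n,\ \rho^*+2^{-(n+5)/2}\Big\}\ \le\ \rho_n\ \le\ \rho^*\big(1+9e^{-(n+1)/200}\big).
\end{align*}
\end{Theorem}
\begin{Proof}
Put $k=n+1$, and apply the rank rule with parameter $p$ to the last $k$ ages only. Then $\E[D]=p$, so (\ref{Pinf}) and Lemma \ref{lem1} give
\begin{align}\label{winub}
P_\infty/P^*\le\gamma_k(p)/p .
\end{align}
The choice $p=p^*$ proves the general upper bound. For $k=3$ and $p=2/3$, this is the rule in the statement, and $H_3(u)=(1-u)^2(2+u)/3\le h(u)$. By (\ref{excess}), $\gamma_3(2/3)=1$, so its ratio is at most $3/2$. Never discarding gives $\rho_1\le\rho_0\le2$.

For the lower bounds, take a window-$n$ rule with $n\ge1$ and worst-case ratio $r\le2$. Let $p_0=\inf_\mu\E_\mu[D]$. Under $(1-\varepsilon)\mu+\varepsilon\delta_L$, the transmission probability is at most $\E_\mu[D]+k\varepsilon$, so $P_\infty\ge\varepsilon L/(\E_\mu[D]+k\varepsilon)$. Using (\ref{mix}) and letting $L\to\infty$ and then $\varepsilon\to0$, we get $r\ge1/\E_\mu[D]$. Hence $p_0\ge1/r\ge1/2$.

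We next take a distribution on which the rule discards most, and add a much longer sensing time to it. Fix $\eta>0$, and choose $\mu$ with $\E_\mu[D]\le p_0+\eta$. Consider $\mu'=u\mu+(1-u)\delta_L$ with $2/3\le u<1$, and let $q=\E_{\mu'}[D]\ge p_0$. With probability $u^k$, the whole window is drawn from the component $\mu$. The probability that the current packet is drawn from $\mu$ and discarded is thus at least $u^k(1-p_0-\eta)$. Consequently, the probability that it is drawn from $\delta_L$ and transmitted is at least $q-u+u^k(1-p_0-\eta)$. Since $a'\ge(1-u)L$, (\ref{Pinf}) gives
\begin{align*}
P_\infty\ge L\Big(1-\frac zq\Big)\ge L\Big(1-\frac z{p_0}\Big),\qquad z=2u-1-u^k(1-p_0-\eta).
\end{align*}
The second inequality holds because $z\ge2u-1-u/2\ge0$. Use (\ref{mix}), let $L\to\infty$ and then $\eta\to0$. With $\sigma=u+u^2+\dots+u^k$, we obtain
\begin{align*}
r\ge\frac u{1-u}\Big(1-u^k-\frac{2u-1-u^k}{p_0}\Big)=\sigma-\frac{\sigma-2u}{p_0}.
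\end{align*}
By continuity, $r$ is at least the last expression at $u=1$ as well. Whenever $\sigma\ge2u$, the bound $1/p_0\le r$ gives $r\ge\sigma-(\sigma-2u)r$, that is,
\begin{align}\label{winlb}
\frac1r\le1-\frac{2u-1}{\sigma}.
\end{align}
At $u=1$, this reads $r\ge1+1/n$, which settles $\rho_0$, $\rho_1$ and $\rho_2$. At $u=1/\sqrt2$ and $n\ge2$, we have $\sigma=(1+\sqrt2)(1-2^{-k/2})\ge2u$. Then (\ref{winlb}) gives $1/r\le p^*-y$ with $y=(\sqrt2-1)^2\,2^{-k/2}$. Hence $r\ge1/p^*+y/(p^*)^2=\rho^*+2^{-k/2}/4$.
\end{Proof}

\subsection{An Example}

A short window already comes close to $\rho^*$. Consider the rule that discards a packet if and only if its age is one of the two largest among the last ten, its own included. This is the rank rule with $k=10$ and $p=4/5$. With $t=(1-u)/u$, expanding the binomial sum in (\ref{gamma}) gives
\begin{align*}
h(u)-H_{10}(u)=(1-u)^2u^8\big(1-3t-6t^2+8.4t^3+42t^4+66t^5+57t^6+29t^7+8.2t^8+t^9\big).
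\end{align*}
The first five terms in the last factor sum to $(1-1.5t-5t^2)^2+t^2(1.75-6.6t+17t^2)$. This is nonnegative, since the last quadratic has a negative discriminant. Thus $H_{10}\le h$ and $\gamma_{10}(4/5)=1$. By (\ref{winub}), this deterministic rule is within a factor $5/4$ of the optimal average peak AoI for every $\mu$, $\lambda$ and distribution of $T$. It needs the ages only up to a fixed strictly increasing transformation. This may be useful on batteryless devices, where measuring time across outages is difficult \cite{hester}.

\section{Conclusions}

We studied intermittent sensing and transmission with an unknown and unrestricted sensing time distribution. Relative to the optimal threshold rule of \cite{ozel}, the minimax ratio for expected average peak AoI tends to $(1+\sqrt2)/2$, and a rule based on ranks attains this limit. For each limiting worst-case ratio up to $2$, one policy gives the best possible long-run performance under every distribution. Always learning the optimum forces that ratio up to $2$. With a finite window, the minimax ratio approaches $(1+\sqrt2)/2$ exponentially fast. We have not determined $\rho_n$ exactly for $n\ge3$, and the corresponding questions for time-average AoI in this model are not treated here.

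\begin{thebibliography}{99}
\bibitem{ozel} O. Ozel, ``Timely status updating through intermittent sensing and transmission,'' arXiv:2001.01122, 2020.
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{costa} M. Costa, M. Codreanu, and A. Ephremides, ``On the age of information in status update systems with packet management,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{rafiee} O. Ozel and P. Rafiee, ``Intermittent status updating through joint scheduling of sensing and retransmissions,'' arXiv:2102.07075, 2021.
\bibitem{tang} H. Tang, Y. Chen, J. Wang, P. Yang, and L. Tassiulas, ``Age optimal sampling under unknown delay statistics,'' arXiv:2202.13367, 2022.
\bibitem{inoue} Y. Inoue, M. Mandjes, and L. Ravner, ``Structure-aware online optimization of the age of information with unknown system statistics,'' arXiv:2610.13142, 2026.
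\bibitem{sun} Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{boursier} E. Boursier, T. Garrec, V. Perchet, and M. Scarsini, ``Making the most of your day: Online learning for optimal allocation of time,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{weitzman} M. L. Weitzman, ``Optimal search for the best alternative,'' \emph{Econometrica}, vol. 47, 1979.
\bibitem{gatmiry} K. Gatmiry, T. Kesselheim, S. Singla, and Y. Wang, ``Bandit algorithms for prophet inequality and Pandora's box,'' arXiv:2211.08586, 2022.
\bibitem{schlag} K. H. Schlag and A. Zapechelnyuk, ``Robust sequential search,'' arXiv:2008.00502, 2020.
\bibitem{correa} J. Correa, P. D\"utting, F. Fischer, and K. Schewior, ``Prophet inequalities for i.i.d. random variables from an unknown distribution,'' in \emph{Proc. ACM EC}, 2019.
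\bibitem{lykouris} T. Lykouris and S. Vassilvitskii, ``Competitive caching with machine learned advice,'' in \emph{Proc. ICML}, 2018.
\bibitem{renyi} A. R\'enyi, ``Th\'eorie des \'el\'ements saillants d'une suite d'observations,'' \emph{Ann. Fac. Sci. Univ. Clermont-Ferrand}, vol. 8, 1962.
\bibitem{vovk} V. Vovk, A. Gammerman, and G. Shafer, \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{bahadur} R. R. Bahadur and L. J. Savage, ``The nonexistence of certain statistical procedures in nonparametric problems,'' \emph{Ann. Math. Statist.}, vol. 27, 1956.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{massart} P. Massart, ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Ann. Probab.}, vol. 18, 1990.
\bibitem{hester} J. Hester \emph{et al.}, ``Persistent clocks for batteryless sensing devices,'' \emph{ACM Trans. Embed. Comput. Syst.}, vol. 15, 2016.
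\end{thebibliography}

\end{document}
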